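# Pricing Supply Networks with Complementarities: An Exact Criterion for Guaranteed Equilibrium and Nearly Tight Imbalance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When goods are indivisible and inputs are complementary, one price per good may be unable to coordinate a supply chain. Whether it can depends on both the agents' preferences and the network that connects them. We determine how the two interact for agents with quasilinear utility. Fix any network, and give each agent its own demand type, a list of the ways in which its demand may jump. A packing is a set of such jumps, no two of which use the same link between an agent and a good. We prove that a competitive equilibrium exists for all valuations of these types, and all supplies attainable by lotteries, if and only if every packing is totally unimodular. More generally, let $h$ be the largest discrepancy of a packing and $m$ the number of goods. The worst-case supply adjustment per good needed to restore equilibrium lies between $(h-1)/2$ and $2h\ln(2m)$.

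Two classifications follow. With unrestricted valuations, the adjustment is bounded on a class of networks exactly when a graph parameter that we call contention is bounded. On networks of bilateral trades, with cycles allowed, exactly four maximal domains of valuations guarantee equilibrium, among domains that include single-link traders and are closed under adding linear terms. Valuations may rule out some plans entirely, and our lower bounds use this freedom.

## 1. Introduction

A firm that buys its inputs in one set of electronic markets and sells its output in another relies on prices to do the work of a planner. It knows its own costs and technology, and little about the firms several levels away. If the prices are right, every firm can act on this local knowledge and the resulting contracts will fit together. With indivisible goods, however, there may be no right prices. A designer who proposes to run one auction per good should therefore first ask whether the auctions have an equilibrium to find.

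Walsh and Wellman (2003) raised this question for ***supply chain formation*** and gave two positive answers. An equilibrium exists if no producer needs more than one input. It also exists, whatever the producers need, if the network of agents and goods is a ***polytree***, that is, has no undirected cycle. Their experiments show why the question matters. With decommitment, their auction protocol was nearly efficient on the instances that had an equilibrium, and much less so on the others.

The first answer is now part of a general theory. Danilov, Koshevoy, and Murota (2001) and Baldwin and Klemperer (2019) pool all the directions in which any agent's demand can jump, and guarantee equilibrium when the pooled set is unimodular. This theory does not explain the second answer. As we will see, a polytree has an equilibrium for arbitrary valuations, although the jumps of a single agent may already violate unimodularity. Pooling discards the information about which agent makes which jump.

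We show that one piece of this information suffices. Call a set of jumps a ***packing*** if no two of them use the same link between an agent and a good. Jumps of different agents never conflict, whereas overlapping jumps of one agent never appear together. For quasilinear agents and attainable supplies (Definition 1), we prove the following.

- **Existence.** A network with a demand type for each agent guarantees equilibrium if and only if every packing is totally unimodular (Theorem 1).
- **Distance from existence.** For every network and every assignment of types, the largest discrepancy of a packing determines the worst-case supply adjustment that restores equilibrium, up to a factor logarithmic in the number of goods (Theorem 3).
- **Networks alone.** With unrestricted valuations, this adjustment lies between $\sqrt\beta/4-1$ and $\beta-1$, where $\beta$ measures resource contention in the network. Polytrees are the case $\beta=1$. If each agent trades at most one unit of each good, the square root is the correct order up to logarithmic factors in the number of goods (Theorem 4).
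- **Preferences alone.** Under mild richness conditions, exactly four maximal domains guarantee equilibrium on all networks of bilateral trades: substitutes, complements, assembly, and distribution (Theorem 6).

Section 2 presents an example and the model, and Section 3 defines packings. Section 4 gives the results on exact and approximate equilibrium, and Section 5 the two classifications. We compare these with earlier work in Section 6 and list open questions in Section 7. The proofs of the theorems are in Appendix A.

## 2. The Supply Network Pricing Problem

### 2.1 Example: A Market for Components

Network KIT has at least three kinds of component and one finished good. Each supplier can sell one unit of one component. Each assembler can buy one unit of every component and sell one finished unit. Each consumer wants one finished unit. There may be any number of these agents, with any costs and values.

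A few manufacturers also buy components for their own use, at most one unit of each. Their valuations are arbitrary supermodular functions, so that holding one component can only raise the marginal value of another.

This network has input complementarities and, in general, many cycles. A manufacturer may add or drop any pair of components together, and the vectors $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ have determinant two. None of the guarantees above applies. Nevertheless, an equilibrium always exists with up to two manufacturers. The guarantee is lost with three.

### 2.2 Problem Specification

A ***supply network*** is a finite bipartite multigraph with a set $G$ of $m$ goods, a set $A$ of agents, and a nonempty set $E$ of ***links***. Each link lets its agent either buy or sell one unit of its good. An agent that can trade several units of a good has parallel links to it. We write $E_a$ for the links of agent $a$. Cycles, directed or not, are allowed.

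A ***plan*** $x_a$ for agent $a$ assigns $x_e\in\{0,1\}$ to each of its buy links and $x_e\in\{0,-1\}$ to each of its sell links. A link is ***active*** if $x_e\ne0$. An ***allocation*** $x\in\mathbb Z^E$ consists of one plan per agent. Let $B$ be the $G\times E$ matrix with $B_{ge}=1$ if link $e$ is attached to good $g$, and $B_{ge}=0$ otherwise. Then $Bx$ is the vector of net demands.

A ***valuation*** $v_a$ assigns a number in $\mathbb R\cup\{-\infty\}$ to each plan. Plans of finite value are ***allowed***, and each agent has at least one. Utility is value minus net payment.

A ***supply*** consists of bounds $l_g\le u_g$ on the net demand for each good, with $l_g\in\mathbb Z\cup\{-\infty\}$ and $u_g\in\mathbb Z\cup\{+\infty\}$. Exact material balance is the case $l=u=0$. ***Free disposal*** is the case in which every $l_g=-\infty$. An allocation is ***feasible*** if all its plans are allowed and $l\le Bx\le u$.

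**Definition 1 (economy)** *An* economy *consists of a supply network, valuations, and a supply that is* attainable*: there are lotteries over the agents' allowed plans whose mean $z$ satisfies $l\le Bz\le u$.*

Attainability holds whenever some allocation is feasible. The task dependency networks of Walsh and Wellman are a special case. A producer allows two plans, with no links active or all links active, and a consumer allows the plans with at most one active link.

## 3. Exchanges and Packings

At link prices $q\in\mathbb R^{E_a}$, the ***demand set*** $D_a(q)$ is the set of plans maximizing $v_a(x_a)-q\cdot x_a$. We use link prices only to describe preferences. Equilibria will have one price per good.

**Definition 2 (demand type)** *A vector $d=x'-x$ is an* exchange *of $v_a$ if $x\neq x'$ and $D_a(q)=\{x,x'\}$ for some $q$. A* demand type *for $a$ is a set $\mathcal D_a$ of nonzero vectors in $\{0,\pm1\}^{E_a}$, closed under negation. A valuation has type $\mathcal D_a$ if all its exchanges lie in $\mathcal D_a$.*

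This is the notion of Baldwin and Klemperer (2019), applied to each agent's links. A ***market structure*** $\mathcal N$ is a supply network together with a demand type for each agent. An economy *on* $\mathcal N$ is one with this network and with valuations of these types. We regard exchanges as vectors in $\mathbb R^E$ by padding them with zeros.

**Definition 3 (packing)** *A* packing *of $\mathcal N$ is a set of vectors $d_1,\dots,d_k\in\bigcup_a\mathcal D_a$ whose supports are pairwise disjoint sets of links. Its* matrix *is $M=[Bd_1\ \cdots\ Bd_k]$.*

Only the links must be disjoint. Many columns of $M$ may involve the same good.

The ***discrepancy*** of a packing measures how well its exchanges can be oriented so that their effects on demand cancel. The discrepancy of the structure is that of its worst packing:

$$h(\mathcal N)=\max_{\text{packings}}\ \min_{\sigma\in\{\pm1\}^k}\|M\sigma\|_\infty .$$

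The empty packing has discrepancy zero. A matrix is ***totally unimodular*** if every square submatrix has determinant $0$ or $\pm1$.

## 4. Price Systems

### 4.1 Price Equilibrium

A ***price system*** is a vector $p\in\mathbb R^G$. We write $D_a(p)$ for the demand set when each link carries the price of its good.

**Definition 4 (competitive equilibrium)** *An allocation $x$ and a price system $p$ form a* competitive equilibrium *iff:*

1. *$x_a\in D_a(p)$ for every agent $a$.*
2. *$l\le Bx\le u$.*
3. *$(Bx)_g=u_g$ whenever $p_g>0$, and $(Bx)_g=l_g$ whenever $p_g<0$.*

For a task dependency network with positive production costs, take free disposal and $u=0$. Prices are then nonnegative. Nothing is left over, because an active producer of a good priced at zero would lose money. We thus obtain an equilibrium in the sense of Walsh and Wellman.

### 4.2 Existence of Competitive Equilibrium

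**Theorem 1** *For any market structure $\mathcal N$, the following are equivalent.*

- *(a) Every economy on $\mathcal N$ has a competitive equilibrium.*
- *(b) Every economy on $\mathcal N$ with free disposal and a feasible allocation has a competitive equilibrium.*
- *(c) The matrix of every packing is totally unimodular.*
- *(d) $h(\mathcal N)\le1$.*

An agent's demand set can be much more complicated than any packing, so it is not obvious that packings are enough. The proof shows that a minimal failure of market clearing lies on a segment between just two optimal allocations. The difference between those two allocations is the sum of a packing.

If no producer in a task dependency network has two inputs, each column of a packing matrix has at most one $+1$ and at most one $-1$. Such matrices are totally unimodular, which gives the first theorem of Walsh and Wellman. We recover their polytree theorem in Section 5.1.

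Now suppose that at least $m$ agents each have one link to every good, and that all agents share one type. Any $m$ vectors of the type can be assigned to different agents. Condition (c) then says that the type itself is totally unimodular, as in the existing theory. The two criteria separate when some patterns of demand are confined to a few agents.

**Corollary 2 (to Theorem 1)** *Every economy on Network KIT with at most two manufacturers, with valuations as in Section 2.1, has a competitive equilibrium.*

To see this, note that the demand sets of a supermodular valuation are closed under union and intersection. Each exchange therefore adds or drops a set of components. After negating the row of the finished good and some columns, every column of a packing matrix is the incidence vector of a set of goods.

The first manufacturer's sets are disjoint. Together with the singletons and the set of all goods, they form a laminar family, in which any two sets are nested or disjoint. The second manufacturer's sets form another. The incidence matrix of two laminar families is totally unimodular (Edmonds, 1970), which proves the corollary. With three manufacturers, the three vectors in Section 2.1 form a packing, and (c) fails.

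The necessity in Theorem 1 concerns all valuations of the declared types, including those that do not allow the empty plan, and all supplies. For a narrower class of economies, condition (c) remains sufficient but need not be necessary.

### 4.3 Approximate Price Equilibrium

Many structures fail the test of Theorem 1, and we would like to know how badly. We require every agent to receive an exactly optimal plan, so that no producer is left paying for inputs it cannot use. We let the supply absorb the error.

**Definition 5 (imbalance)** *The* imbalance *$\rho(\mathcal N)$ is the least integer $r\ge0$ with the following property. For every economy on $\mathcal N$, there is a vector $s\in\mathbb Z^G$ with $\|s\|_\infty\le r$ such that a competitive equilibrium exists for the supply $(l+s,u+s)$.*

Thus $\rho$ is the buffer of inventory per good that a market operator needs in the worst case. Theorem 1 says that $\rho=0$ iff $h\le1$. The same quantity $h$ governs all the remaining structures.

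**Theorem 3** *For any market structure $\mathcal N$ with $m$ goods,*

$$\frac{h(\mathcal N)-1}{2}\ \le\ \rho(\mathcal N)\ \le\ 2\,h(\mathcal N)\ln(2m).$$

Apart from $h$, the upper bound does not depend on the number of agents, the number of inputs per producer, or the depth of the chain. The lower bound applies to every price system. The economy that witnesses it has an attainable supply but may have no feasible allocation.

The buffer need not come from outside. Suppose there is free disposal, and the supply remains attainable when every $u_g$ is lowered by $\rho$. Apply Definition 5 to the lowered supply. This gives prices at which every agent optimizes, no good is short, and at most $2\rho$ units of each positively priced good go unsold.

## 5. Networks and Preferences Considered Separately

### 5.1 Arbitrary Valuations on a Given Network

Suppose that the designer knows only who can trade what. The ***unrestricted*** structure on a network lets each $\mathcal D_a$ contain every nonzero vector in $\{0,\pm1\}^{E_a}$, and so admits all valuations.

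**Definition 6 (contention)** *The* contention *$\beta$ of a network is the largest integer $t$ for which there are $k\ge1$ agents and $k$ goods such that each of these goods has at least $t$ links to these agents.*

A good with many traders does not by itself create high contention. A group of agents must overlap heavily in as many markets as it has members.

**Theorem 4** *The unrestricted structure on a network with contention $\beta$ satisfies*

$$\frac{\sqrt\beta}{4}-1\ \le\ \rho\ \le\ \beta-1 .$$

*If the network has no parallel links, then also $\rho\le20\sqrt\beta\,\ln^{3/2}(2m)$.*

**Corollary 5 (to Theorems 1 and 4)** *With unrestricted valuations, a network guarantees competitive equilibrium iff it is a polytree. A class of networks has bounded imbalance iff it has bounded contention.*

Here two parallel links count as a cycle. As an example, a simple planar bipartite graph on $2k$ vertices has fewer than $4k$ edges. A planar network without parallel links therefore has $\beta\le3$, and a buffer of two units per good suffices for any valuations.

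The last bound in Theorem 4 needs its restriction. One agent who wants either $\beta$ units of a good or none can force an imbalance of $\lfloor\beta/2\rfloor$.

### 5.2 Given Valuations on Arbitrary Networks

A network is ***bilateral*** if each good has exactly one buy link and one sell link, belonging to different agents. With $l=u=0$, each good is a separately priced trade, as in Hatfield et al. (2013).

A ***domain*** is a class of valuations, each with its own list of buy and sell links. We require that it contain all valuations on a single link and be closed under adding linear functions of the plan. It ***guarantees equilibrium*** if every bilateral economy with $l=u=0$ and valuations from the domain has a competitive equilibrium. A valuation may be used by several agents.

Two links in the support of an exchange move ***together*** if both become active or both become inactive. Otherwise they move ***oppositely***. A valuation is ***aligned*** if, in each of its exchanges, every buy link in the support moves together with every sell link in the support.

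**Theorem 6** *A domain guarantees equilibrium iff it is contained in one of the following four domains of aligned valuations, none of which contains another.*

1. Substitutes: *in every exchange, any two buy links move oppositely, and so do any two sell links.*
2. Complements: *in every exchange, all links move together.*
3. Assembly: *no exchange involves two sell links.*
4. Distribution: *no exchange involves two buy links.*

The first domain corresponds to the full substitutability of Hatfield et al. (2013), and the second to the complementary contracts of Rostek and Yoder (2020). The third permits both substitution and complementarity among inputs, and the fourth permits both among outputs. The theorem says that there are no others.

## 6. Related Literature

### 6.1 Equilibrium with Indivisible Goods

Kelso and Crawford (1982) established existence for gross substitutes, and Sun and Yang (2006) allowed complementarity across two groups of goods. Bikhchandani and Mamer (1997) showed that an individual economy has an equilibrium iff its linear relaxation has an integer optimum. Our proofs start from that relaxation.

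The closest precedents for Theorem 1 are the unimodularity theorems of Danilov et al. (2001) and Baldwin and Klemperer (2019). Jagadeesan and Teytelboym (2024) describe the corresponding domains through price effects on bundles, and Lang and Yang (2026) describe them through exchange inequalities on utilities. In these domain results, necessity relies on the freedom to draw many agents from a common class. Theorem 1 fixes the agents, their links, and their individual types. Baldwin and Klemperer also cover unimodular types that are not totally unimodular. Such types can guarantee exact clearing, but Theorem 1 asks for a guarantee under free disposal as well.

Gul and Stacchetti (1999) and Hatfield et al. (2013) prove that their substitutes domains cannot be enlarged. Theorem 6 lists all the maximal domains for bilateral networks.

Approximate market clearing under nonconvexity goes back to Starr (1969). Nguyen and Vohra (2024) bound the excess demand for each good in terms of the size of a single exchange, and they allow income effects. Their bound has no logarithm and can be better than ours when exchanges are small. Theorem 3 also applies when exchanges are large but cancel well, and it comes with a lower bound for each structure.

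### 6.2 Rounding and Discrepancy

When each agent makes one binary decision, Theorem 1 is essentially the integrality theorem of Hoffman and Kruskal (1956). In that case, the theorem of Lovász, Spencer, and Vesztergombi (1986) gives the upper bound of Theorem 3 without the logarithm. The difficulty in our setting is that the fractional point must stay in an arbitrary 0/1 polytope, where the exchanges of a packing cannot be carried out independently. Bansal and Nagarajan (2016) study discrepancy rounding in matroid polytopes.

Several ingredients of our proofs are borrowed. The path in Lemma 8 is the face-descent idea behind diameter bounds for 0/1 polytopes (Naddef, 1989). Lemma 12 builds on the random walk of Bansal (2010) and its analysis by exponential potentials (Bansal & Spencer, 2013). Our addition is to obtain directions within a general face from the packing between two random vertices. The bound $\beta-1$ uses the method of Beck and Fiala (1981). Lemma 14 is a form of a result of Dadush, Garg, Lovett, and Nikolov (2019), proved here for completeness.

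## 7. Extensions and Future Work

We do not know whether the logarithm in Theorem 3 is necessary. Removing it would extend the theorem of Lovász, Spencer, and Vesztergombi from cubes to all 0/1 polytopes.

Our results say when suitable prices exist, and do not show that a particular auction finds them. A decentralized protocol that attains the buffer of Theorem 3 would be a natural next step. We have also left strategic bidding aside.

Finally, Theorem 6 allows directed cycles. Further domains may guarantee equilibrium when production is required to be acyclic.

## Appendix A. Proofs

We restate each theorem before its proof. For a price system $p$, let

$$P=P(p)=\prod_{a\in A}\operatorname{conv}D_a(p).$$

This polytope is the convex hull of some vertices of a unit cube. Its integer points are therefore exactly its vertices, and these are the allocations in which every agent optimizes. Its faces are products of faces of the factors.

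For a face $F$, let $L(F)$ be the linear space parallel to $F$. For $T\subseteq G$, let $B_T$ consist of the rows of $B$ in $T$. We use the following fact repeatedly.

> (∗) Let $z$ be a vertex of $F\cap\{y:B_Ty=b\}$, and let $F'$ be the smallest face of $P$ containing $z$. Then $z$ is in the relative interior of $F'$, and $B_T$ is injective on $L(F')$.

Indeed, $z$ could otherwise be moved in both directions along a nonzero vector of the kernel.

A ***fractional equilibrium*** is a pair $(z,p)$ with $z\in P(p)$ that satisfies Conditions 2 and 3 of Definition 4.

### A.1 Proof of Theorem 1

**Lemma 7** *Every economy has a fractional equilibrium. Moreover, the total value of a competitive equilibrium allocation is at least the expected total value of any lotteries over allowed plans whose mean $z$ satisfies $l\le Bz\le u$.*

*Proof.* Maximize expected total value over such lotteries. This linear program is feasible by attainability, and bounded. Let $p_g$ be the optimal multiplier of the upper bound on $g$ minus that of the lower bound, taking zero for an infinite bound. By complementary slackness, the optimal lotteries are supported on the sets $D_a(p)$ and their mean satisfies Condition 3.

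Now let $(x,p)$ be a competitive equilibrium, and consider lotteries as in the statement, with expected total value $U$. Condition 1 gives $\sum_av_a(x_a)-p\cdot Bx\ge U-p\cdot Bz$. Condition 3 gives $p\cdot Bx\ge p\cdot Bz$. Adding these proves the claim. □

**Lemma 8** *In an economy on $\mathcal N$, let $x$ and $x'$ be vertices of a face $F$ of $P$. Then $x'-x=d_1+\dots+d_k$ for a packing whose members lie in $L(F)$.*

*Proof.* We use induction on the number of links where $x$ and $x'$ differ. If there are none, take the empty packing.

Otherwise, consider the points of $F$ that agree with $x$ on every link where $x$ and $x'$ agree. They form a face, since each such coordinate is at an end of its range. This face contains $x$ and $x'$, so it has an edge from $x$ to another vertex $y$. Put $d_1=y-x\in L(F)$. Each link has only two possible values, so $y$ agrees with $x'$ on the support of $d_1$.

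An edge of $P$ changes the plan of a single agent $a$, along an edge of $\operatorname{conv}D_a(p)$. Let $c$ be a linear objective maximized over $\operatorname{conv}D_a(p)$ exactly on that edge. Subtracting a small positive multiple of $c$ from the link prices makes the demand set $\{x_a,y_a\}$. Hence $d_1\in\mathcal D_a$.

Apply the inductive hypothesis to $y$ and $x'$. The resulting vectors are supported where $y\ne x'$, so their supports avoid that of $d_1$. □

**Lemma 9** *Suppose that every packing matrix of $\mathcal N$ is totally unimodular. For every face $F$ of $P$, every $T\subseteq G$, and every $b\in\mathbb Z^T$, all vertices of $F\cap\{y:B_Ty=b\}$ are integer.*

*Proof.* We use induction on $|T|$. The case $T=\emptyset$ is immediate. Otherwise fix $g\in T$, let $T'=T\setminus\{g\}$, and let $z$ be a vertex. By (∗), we may assume that $z$ is in the relative interior of $F$ and that $B_T$ is injective on $L(F)$.

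If $B_{T'}$ is also injective on $L(F)$, then $z$ is the only point of $F\cap\{y:B_{T'}y=b_{T'}\}$, and it is integer by induction.

Suppose instead that $B_{T'}$ has a nonzero kernel in $L(F)$. That kernel has dimension one, so $F\cap\{y:B_{T'}y=b_{T'}\}$ is a segment with $z$ in its relative interior. By induction, its endpoints $x,x'$ are integer, and hence are vertices of $F$. The net demand for $g$ is not constant along the segment, so we may assume $(Bx)_g<b_g<(Bx')_g$. All three numbers are integers. Writing $\mathbf e_g$ for the unit vector of $g$, we have

$$B_T(x'-x)=r\,\mathbf e_g\qquad\text{for an integer }r\ge2 .$$

Write $x'-x=d_1+\dots+d_k$ as in Lemma 8. The $d_i$ are linearly independent and lie in $L(F)$, so the vectors $B_Td_i$ are linearly independent. Choose $k$ rows of $[B_Td_1\ \cdots\ B_Td_k]$ that form a nonsingular matrix $N$.

Every entry of $N\mathbf 1$ is divisible by $r$, where $\mathbf 1$ is the all-ones vector. By total unimodularity, $N^{-1}$ is an integer matrix. Hence every entry of $\mathbf 1=N^{-1}(N\mathbf 1)$ is divisible by $r$, a contradiction. □

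**Lemma 10** *For any packing $d_1,\dots,d_k$, there is an allocation $x^0$ such that $x(t)=x^0+\sum_it_id_i$ is an allocation for all $t\in\{0,1\}^k$. If each agent $a$ allows exactly the plans $x_a(t)$, and its valuation is linear on them, then its valuation has type $\mathcal D_a$.*

*Proof.* Give $x^0_e$ the lower of its two possible values if some $d_i$ is $+1$ on $e$, the higher if some $d_i$ is $-1$ on $e$, and zero otherwise. This is consistent because the supports are disjoint.

At any link prices, an agent's utility is an affine function of those $t_i$ for which $d_i$ belongs to that agent. Its demand set thus corresponds to a subcube. If it has exactly two elements, they differ by some $\pm d_i$. □

Each $t_i$ affects only one agent, so the allocations made of allowed plans are exactly the $x(t)$ with $t\in\{0,1\}^k$. For $t\in[0,1]^k$, the point $x(t)$ is the mean of lotteries over allowed plans.

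**Theorem 1** *The following are equivalent: (a) every economy on $\mathcal N$ has a competitive equilibrium; (b) every such economy with free disposal and a feasible allocation has one; (c) every packing matrix is totally unimodular; (d) $h(\mathcal N)\le1$.*

*Proof.* By the theorem of Ghouila-Houri (1962), an integer matrix is totally unimodular iff every subset of its columns can be signed so that the signed sum has entries in $\{0,\pm1\}$. Subsets of packings are packings, so (c) and (d) are equivalent. Clearly (a) implies (b).

*(c) implies (a).* Take the prices $p$ of a fractional equilibrium. The points of $P(p)$ that satisfy Conditions 2 and 3 form a nonempty polytope. Let $z$ be one of its vertices, and let $T$ be the set of goods for which $(Bz)_g$ equals $l_g$ or $u_g$. Then $B_Tz$ is integer, and $z$ is a vertex of $P\cap\{y:B_Ty=B_Tz\}$. By Lemma 9, $z$ is integer, so $(z,p)$ is a competitive equilibrium.

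*(b) implies (c).* Suppose that some packing matrix is not totally unimodular. Choose a smallest square submatrix $N$ with $\Delta=|\det N|\ge2$. Let $T$ be its rows, and let $d_1,\dots,d_k$ be the exchanges giving its columns.

Fix $g\in T$ and put $c=N^{-1}\mathbf e_g$. By Cramer's rule and minimality, the entries of $c$ lie in $\{0,\pm1/\Delta\}$, and they are not all zero. Let $t^0_i=1$ if $c_i<0$, and $t^0_i=0$ otherwise. Then $t^*=t^0+c$ lies in $[0,1]^k$ and is not integer.

Use the allowed plans of Lemma 10, and let each agent's value be its total net purchase of the goods in $T$. Take free disposal, with

$$u_T=B_Tx(t^*)=B_Tx(t^0)+\mathbf e_g$$

and with upper bound $|E|$ for every other good. These bounds are integers, and $x(t^0)$ is feasible.

The lotteries with mean $x(t^*)$ respect the supply and have value $\sum_{g'\in T}u_{g'}$. By Lemma 7, an equilibrium allocation $x(t)$ would have at least this value. Since $B_Tx(t)\le u_T$, this forces $B_Tx(t)=u_T$. But $N$ is nonsingular, so $t=t^*$, which is not integer. Hence no equilibrium exists. □

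### A.2 Proof of Theorem 3

**Lemma 11** *Let $(z,p)$ be a fractional equilibrium and $x$ a vertex of $P(p)$. Then $(x,p)$ is a competitive equilibrium for a supply $(l+s,u+s)$, where $s$ is integer and $|s_g|\le|(Bx-Bz)_g|$ for all $g$.*

*Proof.* If $p_g\ne0$, then $(Bz)_g$ is the relevant integer bound, and we take $s_g=(Bx-Bz)_g$. If $p_g=0$, let $s_g$ be $(Bx)_g$ minus the point of $[l_g,u_g]$ nearest to it. This is an integer, and it satisfies the inequality because $(Bz)_g\in[l_g,u_g]$. □

The next lemma allows real coefficients in place of signs, which we will need for Theorem 4.

**Lemma 12** *Let $\kappa>0$. Suppose that for every packing of $\mathcal N$, with matrix $M$, there is a random real vector $\sigma$ such that $\mathbb E\,\sigma_i^2=1$ for all $i$ and $\mathbb E\,(M\sigma)_g^2\le\kappa^2$ for all $g$. Then $\rho(\mathcal N)\le2\kappa\ln(2m)$.*

*Proof.* Take a fractional equilibrium $(z^0,p)$ of an economy on $\mathcal N$. We may replace $z^0$ by a vertex of $P\cap\{y:By=Bz^0\}$. By (∗), the smallest face $F$ containing $z^0$ has dimension at most $m$. So there is a set $J$ of at most $m$ links such that distinct points of $F$ differ on $J$.

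For $z\in F$, define

$$W(z)=\sum_{e\in J}2|z_e|\,(1-|z_e|),\qquad f(z)=\kappa\ln\sum_{g\in G}2\cosh\frac{(Bz-Bz^0)_g}{\kappa},$$

$$\Phi(z)=f(z)+\kappa\ln\bigl(1+W(z)\bigr).$$

Each $|z_e|$ is affine on $F$, since $z_e$ never changes sign. Thus $\Phi$ is smooth. Also $0\le W\le m/2$ and $f(z)\ge\|Bz-Bz^0\|_\infty$.

Let $z$ minimize $\Phi$ over $F$, and write $W=W(z)$. We show that $z$ is a vertex.

*A random direction.* Let $F'$ be the smallest face containing $z$. Choose a distribution on the vertices of $F'$ with mean $z$, and let $X,X'$ be independent samples from it. Then $\Pr[X_e\ne X'_e]=2|z_e|(1-|z_e|)$. Distinct vertices differ on $J$, so

$$\Pr[X\ne X']\le\min(1,W). \tag{1}$$

Given $X$ and $X'$, write $X'-X=\sum_id_i$ by Lemma 8, with each $d_i\in L(F')$. Draw the vector $\sigma$ for this packing, and put $\delta=\sum_i\sigma_id_i\in L(F')$. When $X=X'$, this gives $\delta=0$. The supports of the $d_i$ partition the links on which $X$ and $X'$ differ. Therefore

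$$\mathbb E\sum_{e\in J}\delta_e^2=W,\qquad \mathbb E\,(B\delta)_g^2\le\kappa^2\min(1,W)\quad\text{for all }g. \tag{2}$$

*Second derivatives.* Let primes on functions denote derivatives at $z$ in direction $\delta$. Since $z$ is a minimizer in the relative interior of $F'$, we have $\Phi''\ge0$ for every realization of $\delta$.

Let $\pi_g$ be the share of good $g$ in the sum defining $f(z)$. These shares sum to one and do not depend on $\delta$. Differentiating twice and dropping a nonpositive term in each case gives

$$f''\le\frac1\kappa\sum_g\pi_g(B\delta)_g^2,\qquad \bigl(\ln(1+W)\bigr)''\le-\frac{4\sum_{e\in J}\delta_e^2}{1+W}.$$

Take expectations, and use (2) and the inequality $4W/(1+W)\ge2\min(1,W)$:

$$0\le\mathbb E\,\Phi''\le\kappa\min(1,W)-\frac{4\kappa W}{1+W}\le-\kappa\min(1,W).$$

Hence $W=0$. By (1), $X=X'$ with probability one, so $z$ is a vertex.

*The bound.* We now have

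$$\|Bz-Bz^0\|_\infty\le f(z)=\Phi(z)\le\Phi(z^0)\le\kappa\ln(2m)+\kappa\ln(1+m/2)\le2\kappa\ln(2m).$$

Lemma 11 completes the proof. □

**Theorem 3** *For any market structure with $m$ goods, $(h-1)/2\le\rho\le2h\ln(2m)$.*

*Proof.* If $h=0$, then $\rho=0$ by Theorem 1. Otherwise, the upper bound follows from Lemma 12 with $\kappa=h$, taking $\sigma$ to be an optimal signing of each packing.

For the lower bound, take a packing of discrepancy $h$, with matrix $M$. Use the allowed plans of Lemma 10, all with value zero. Let $z=x(\tfrac12\mathbf 1)$, and choose the attainable supply $l=\lfloor Bz\rfloor$, $u=\lceil Bz\rceil$. For every $t\in\{0,1\}^k$,

$$\|Bx(t)-Bz\|_\infty=\tfrac12\|M(2t-\mathbf 1)\|_\infty\ge h/2 .$$

The entries of $Bz$ are multiples of $1/2$, so every point of $[l_g,u_g]$ is within $1/2$ of $(Bz)_g$. Any shift that makes some $x(t)$ feasible therefore has norm at least $(h-1)/2$. □

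### A.3 Proof of Theorem 4

Since there is at least one link, $\beta\ge1$. Let $H_m=\sum_{j=1}^m1/j$ and $\alpha=8\beta H_m$.

**Lemma 13** *If there are no parallel links, then $E$ can be partitioned into $E'$ and $E''$ so that each good has at most $\alpha$ links in $E'$ and each agent has at most $\alpha$ links in $E''$.*

*Proof.* It suffices to show that every nonempty induced subgraph has a vertex of degree at most $\alpha$. We can then delete such vertices one at a time, putting the remaining links of a deleted good in $E'$ and those of a deleted agent in $E''$.

Consider the subgraph on agents $S$ and goods $T$. We may assume that both are nonempty. If $|T|\ge|S|$, some good has degree at most $\beta$, by the definition of contention.

Otherwise choose $k=|T|$ agents from $S$. Order the goods of $T$ by their numbers of links to these agents, $w_1\ge\dots\ge w_k$. We claim that $w_j<8\beta k/j$ for every $j$.

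Suppose this fails for some $j$, and sample $\lceil j/2\rceil$ of the $k$ agents uniformly without replacement. For each of the first $j$ goods, the number of links to the sample is hypergeometric, with mean $\mu\ge4\beta$ and variance at most $\mu$. By Chebyshev's inequality, it is at most $\beta$ with probability at most

$$\frac{\mu}{(3\mu/4)^2}\le\frac49 .$$

So for some sample, at least $\lceil j/2\rceil$ goods each have more than $\beta$ links to the sample. This contradicts the definition of $\beta$.

It follows that $\sum_jw_j<8\beta kH_k\le\alpha k$. Hence one of the $k$ agents has degree less than $\alpha$. □

We write $Y\preceq Z$ when $Z-Y$ is positive semidefinite.

**Lemma 14** *Let $\Gamma$ be a positive definite $k\times k$ matrix with diagonal entries at most one. For every $t\in[0,1]^k$, there is a matrix $Y$ with diagonal $t$ and $0\preceq Y\preceq\Gamma^{-1}$.*

*Proof.* We use induction on $k$, the case $k=0$ being vacuous. We have $(\Gamma^{-1})_{ii}\ge1/\Gamma_{ii}\ge1$, so $\theta=\min_it_i/(\Gamma^{-1})_{ii}$ is at most one. If $\theta=1$, take $Y=\Gamma^{-1}$.

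Otherwise, the vector $t'=(t-\theta\operatorname{diag}\Gamma^{-1})/(1-\theta)$ lies in $[0,1]^k$ and has a zero entry. Delete that index to obtain a principal submatrix $\Gamma_0$. Apply the inductive hypothesis to $\Gamma_0$ and the rest of $t'$, and pad the result with zeros to obtain $Y'$.

The identity $y^\top\Gamma^{-1}y=\max_w(2y^\top w-w^\top\Gamma w)$ shows that $\Gamma_0^{-1}$, padded with zeros, is at most $\Gamma^{-1}$. Thus $Y'\preceq\Gamma^{-1}$, and $Y=\theta\Gamma^{-1}+(1-\theta)Y'$ has the required properties. □

**Theorem 4** *The unrestricted structure satisfies $\sqrt\beta/4-1\le\rho\le\beta-1$. Without parallel links, it also satisfies $\rho\le20\sqrt\beta\,\ln^{3/2}(2m)$.*

*Proof. Lower bound.* Take $k$ agents and $k$ goods that witness the contention. For each of these goods, keep exactly $\beta$ of its links to these agents, and give the kept links independent uniform signs. Each agent with a kept link obtains a vector in its type. These vectors form a packing with at most $k$ members. Let $M$ be its matrix.

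For a fixed signing $\sigma$, the entries of $M\sigma$ at the $k$ goods are independent, and each is a sum of $\beta$ independent uniform signs. Such a sum has fixed parity, and takes any one value with probability at most $1/\sqrt\beta$. It therefore lies in $[-r,r]$ with probability at most $(r+1)/\sqrt\beta$.

If $0\le r<\sqrt\beta/2-1$, this probability is less than $1/2$, so $\Pr[\|M\sigma\|_\infty\le r]<2^{-k}$. A union bound over the signings gives a packing of discrepancy greater than $r$. Hence $h\ge\sqrt\beta/2-1$, and Theorem 3 gives $\rho\ge\sqrt\beta/4-1$.

*First upper bound.* Take a fractional equilibrium $(z^0,p)$. Starting with $F=P$ and $T=G$, repeat the following steps.

1. Choose a vertex $z$ of $F\cap\{y:B_Ty=B_Tz^0\}$, and replace $F$ by the smallest face containing $z$.
2. Let $S$ be the set of agents for which $z_a$ is not integer. If $S$ is empty, stop.
3. Remove from $T$ a good with at most $\beta$ links to $S$.

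The set in Step 1 is nonempty, since it contains $z^0$ at first and the previous $z$ thereafter. In Step 3, each agent of $S$ contributes at least one dimension to $F$, so (∗) gives $|S|\le\dim F\le|T|$. The required good then exists by the definition of contention. Since $T$ shrinks, the procedure stops at a vertex $x$ of $P$.

A good that is never removed has $(Bx)_g=(Bz^0)_g$. When a good $g$ is removed, its net demand is still $(Bz^0)_g$, and at most $\beta$ of its links are fractional. Its integer links are constant on $F$, and each fractional link subsequently changes by less than one. So $|(Bx-Bz^0)_g|<\beta$. The shift in Lemma 11 is integer, which gives $\rho\le\beta-1$.

*Second upper bound.* Split a packing matrix as $M=M'+M''$ according to the partition in Lemma 13. Without parallel links, all entries lie in $\{0,\pm1\}$. Each row of $M'$ has squared length at most $\alpha$, because a link belongs to at most one exchange. Each column of $M''$ has squared length at most $\alpha$, because an exchange belongs to one agent.

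The matrix

$$\Gamma=\tfrac12\Bigl(I+\tfrac1\alpha M''^{\top}M''\Bigr)$$

is therefore positive definite, with diagonal entries at most one. Let $\sigma$ be a centered Gaussian vector whose covariance is the matrix $Y$ of Lemma 14 for $t=\mathbf 1$. Then $\mathbb E\,\sigma_i^2=1$, and $\mathbb E\,(y^\top\sigma)^2\le y^\top\Gamma^{-1}y$ for every $y$.

If $y$ is a row of $M'$, then $\Gamma\succeq I/2$ gives $y^\top\Gamma^{-1}y\le2\alpha$. If $y$ is a row of $M''$, then $\Gamma\succeq yy^\top/(2\alpha)$ gives the same bound. Hence $\mathbb E\,(M\sigma)_g^2\le8\alpha=64\beta H_m$ for every $g$. By Lemma 12 and the inequality $H_m\le\frac32\ln(2m)$,

$$\rho\le16\sqrt{\beta H_m}\,\ln(2m)\le20\sqrt\beta\,\ln^{3/2}(2m).\qquad\square$$

### A.4 Proof of Corollary 5

**Corollary 5** *With unrestricted valuations, a network guarantees competitive equilibrium iff it is a polytree. A class of networks has bounded imbalance iff it has bounded contention.*

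*Proof.* The second statement is immediate from Theorem 4. If $\beta\ge2$, some $2k$ vertices span at least $2k$ links, and hence contain a cycle. A polytree thus has $\beta=1$ and $\rho=0$.

Conversely, suppose there is a cycle $g_1,a_1,\dots,g_k,a_k$, where $k=1$ denotes two parallel links. For $i<k$, give $a_i$ the vector with $+1$ on its cycle link to $g_i$ and $-1$ on its cycle link to $g_{i+1}$. Give $a_k$ the vector with $+1$ on both its cycle links. These vectors form a packing whose matrix has determinant two on $g_1,\dots,g_k$. By Theorem 1, some economy has no equilibrium. □

### A.5 Proof of Theorem 6

**Theorem 6** *A domain guarantees equilibrium iff it is contained in the substitutes, complements, assembly, or distribution domain. None of these four contains another.*

*Proof.* Adding a linear function does not change a valuation's exchanges, so each of the four classes is a domain.

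*Case if:* Let each agent's type be its set of exchanges, and consider a packing. Form a multigraph whose vertices are the exchanges in the packing. It has an edge for each good whose two links both lie in their supports.

We seek signs for the exchanges such that the two links of each of these goods move together. Their effects on net demand then cancel. Every other good has at most one link in the packing, so such signs give discrepancy at most one. The requirements are parity constraints. They can be met iff every cycle has an even number of vertices at which the cycle's two links move oppositely.

At each of its vertices, a cycle uses two buy links, two sell links, or one of each. The first two kinds occur equally often, because each good contributes one buy link and one sell link. At the third kind, the links move together by alignment.

For substitutes, the links move oppositely at all vertices of the first two kinds, which is an even number. For complements, they never move oppositely. For assembly and distribution, one of the first two kinds cannot occur, so neither does. In every case $h\le1$, and Theorem 1 applies.

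*Case only if:* Suppose that the domain lies in none of the four. We construct a ring of agents, each using two links from one of its exchanges, with an odd number of agents whose two links move oppositely.

If some valuation is not aligned, it has an exchange in which a buy link and a sell link move oppositely. Arrange three copies of this agent in a ring, each selling to the next on these links.

If all valuations are aligned, then some exchange contains a pair of buy links and some exchange contains a pair of sell links, since the domain is contained in neither distribution nor assembly. These pairs neither all move together nor all move oppositely. Hence there are a buy pair and a sell pair of which exactly one moves oppositely. Join two agents with the corresponding valuations by two goods, using these pairs.

In either case, subtract a linear function from each ring agent's valuation so that its value is maximized exactly at the two plans defining the chosen exchange. Give each remaining link its own good and a single-link counterparty that values both of its plans at zero.

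Let each ring agent randomize equally between its two best plans, and let the counterparties match the resulting means. Each ring link is active with probability $1/2$, so all goods balance in expectation, and every agent obtains its maximum value.

By Lemma 7, an equilibrium must also give each ring agent one of its two best plans. In both plans, the agent's ring links have the same activity if they move together, and different activities if they move oppositely. The two links of each good must have the same activity. Going around the ring, activity would change an odd number of times, which is impossible.

*Incomparability:* Consider four agents, each with two links and two allowed plans. An agent that buys on exactly one link lies only in domains 1 and 3. One that sells on exactly one link lies only in 1 and 4. One that buys on both or neither lies only in 2 and 3. One that sells on both or neither lies only in 2 and 4. So no domain contains another. □
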